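# A Polylogarithmic Approximation Algorithm for Connected Submodular Maximization Without Monotonicity or Hop Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to choose a connected set of at most $K$ nodes in an $n$-node graph so as to maximize a submodular function. Known guarantees for this problem assume that the function is monotone, so that relay nodes cost budget but never value. We remove this assumption. For every nonnegative submodular function with $f(\emptyset)=0$, given by a value oracle, we obtain a randomized polynomial-time $\Omega(1/\log^{21}n)$-approximation that respects the budget exactly. When there is no budget, we improve the expected ratio to $\Omega(1/\sqrt{\log n})$. The budgeted result concerns the usual formulation, in which no node is prescribed. If a given gateway must be included, we show that the problem is as hard to approximate as Densest $k$-Subgraph, up to a constant factor, even for 3-hop independent functions.**

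***Index Terms*—Connected submodular maximization, non-monotone functions, hop independence, approximation algorithms.**

## I. INTRODUCTION

Many deployment tasks ask for at most $K$ locations that form a connected network and maximize a submodular utility $f$. Xu *et al.* [1] gave a $\frac{1-1/e}{2h+3}$-approximation when $f$ is monotone and $h$-hop independent, that is, additive over sets at least $h$ hops apart. Their analysis selects valuable nodes and then joins them by relays. Monotonicity ensures that the relays do no harm.

In several applications, relays do harm. The first is a backbone formed from user devices, where a device that becomes a relay stops being a client. The utility is the weight of the nodes outside the backbone that are adjacent to it. The second is sensor placement by the mutual information between the monitored and the unmonitored locations [8]. Both utilities are nonnegative and submodular, and neither is monotone.

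Without monotonicity, a single relay can destroy the whole value. A solution may have to spend part of its budget reaching some nodes and another part detouring around others, and each expense can be worthless without the other.

Hajiaghayi *et al.* [5] posed the non-monotone problem without a budget, and observed that no nontrivial approximation was known on general graphs. They and later authors [6], [7] treated cut functions and related special objectives. To our knowledge, the problem for general functions has remained open, with or without a budget.

### A. Main Contributions

Let $f$ be any nonnegative submodular function with $f(\emptyset)=0$.

(i) For every graph and every budget, we give a randomized $\Omega(1/\log^{21}n)$-approximation (Theorem 1). Thus both assumptions of [1] can be dropped at a polylogarithmic price. We have not optimized the exponent.

(ii) Without a budget, we obtain the expected ratio $\Omega(1/\sqrt{\log n})$ (Theorem 2).

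(iii) With a budget and a prescribed gateway, the problem is as hard as Densest $k$-Subgraph, already for $h=3$ (Theorem 3).

Section II defines the problem. Sections III and IV present and analyze the main algorithm. Sections V and VI prove (ii) and (iii). Section VII discusses related work, and Section VIII concludes.

## II. PRELIMINARIES

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. We assume that $n$ exceeds a constant, and put $L=\lceil\log_2n\rceil$. A set $S$ is *connected* if $G[S]$ is. The function $f:2^V\to\mathbb Z^{\ge0}$ is given by a value oracle and satisfies $f(\emptyset)=0$ and
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B).$$
In particular, $f$ is subadditive.

In a rooted tree, each internal node has one *heavy* edge, leading to a child with a largest subtree. The other edges are *light*. The heavy edges partition the nodes into *heavy paths*, and a root path has only logarithmically many light edges.

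### B. Problem Definition

Given $K\ge1$, the *connected submodular maximization (CSM) problem* asks for a connected set $S$ with $|S|\le K$ that maximizes $f(S)$. Let $S^*$ be an optimal solution and $OPT=f(S^*)>0$. With $f_{\max}=\max_vf(\{v\})$, we have $OPT\ge f_{\max}$, and every value of $f$ is at most $nf_{\max}$.

### C. Known Results Used

*Fact 1* [9]: Submodular functions can be minimized in polynomial time.

*Fact 2* [10], [11]: One can sample in polynomial time a spanning tree $\tau$ of $G$ such that $\mathbb E\,d_\tau(u,v)=O(\log n\log\log n)$ for every edge $uv$.

*Fact 3* [4, Theorem 1(i)]: Let $g$ be monotone and submodular with $g(\emptyset)=0$. Given a node $u$ and an integer $c$, let $g^*$ be the best value of a connected set that contains $u$ and has at most $c$ nodes. One can find in polynomial time a connected set that contains $u$, has $O(c\log n)$ nodes, and has value at least $g^*/2$. Repeating this on the residual function gives value $(1-1/\kappa)g^*$ with $O(c\log n\log\kappa)$ nodes.

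*Fact 4*: Let $g$ be nonnegative and submodular. Suppose a random set $D$ contains each element of $O$ with probability at least $3/4$, and each other element with probability at most $1/4$. Then $\mathbb E\,g(D)\ge g(O)/2$. This follows from the convexity of the Lovász extension [12].

*Fact 5* [13], [14]: A connected graph with $m\ge2$ nodes and no path of four degree-two nodes has a spanning tree with at least $m/10$ leaves. One with at least $m/20$ leaves can be found in polynomial time.

## III. APPROXIMATION ALGORITHM

### A. Basic Idea

We describe a partial solution by nodes that must be included and nodes that must be avoided. Its *guaranteed value* is the worst value of a set that obeys these requirements. This value is monotone in both kinds of requirement.

Greedy steps of one kind can still fail, because the two kinds complement each other. We therefore grow $L+1$ partial solutions with geometrically increasing quotas, and evaluate each against its neighbors. We prove that some level must exceed its quota. That level yields a connected set of high value per node, which we cut down to $K$ nodes.

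Throughout, let
$$\kappa=80(L+3)^5(4L+17),\qquad K'=C\,K\log^2n\,(\log\log n)^2,$$
where $C$ is a sufficiently large constant.

### B. Guaranteed Values

A *source* or a *sink* is a node set with a *capacity* in $[0,\infty]$. A *state* $(\mathcal A,\mathcal B)$ consists of a list of sources and a list of sinks. Its value is
$$\varphi(\mathcal A,\mathcal B)=\min_{T\subseteq V}\Big\{f(T)+\sum_{(A,a)\in\mathcal A,\ A\not\subseteq T}a+\sum_{(B,b)\in\mathcal B,\ B\cap T\ne\emptyset}b\Big\}.\tag{1}$$
All states used below have finite value, which is computable by Fact 1. If $T$ contains every source and avoids every sink, then $f(T)\ge\varphi(\mathcal A,\mathcal B)$.

We write $+$ for appending to a list. A node set $X$ in the second argument stands for the sinks $(\{v\},\infty)$, $v\in X$. Any further sink inside $X$ has no influence on (1), so we may regard it as present.

Write $(\mathcal A,\mathcal B)\preceq(\mathcal A',\mathcal B')$ if $\mathcal A\subseteq\mathcal A'$ and $\mathcal B\supseteq\mathcal B'$, and call the second state *higher*. The *effect* of a change is the resulting increase in $\varphi$.

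*Lemma 1:*

(i) We have $\varphi(\emptyset,\mathcal B)=0$. The effect of adding a source or a sink lies between zero and its capacity. Enlarging a set or a capacity does not decrease $\varphi$.

(ii) The function $\varphi$ is submodular and subadditive in each argument. A change that adds new sources and deletes common sinks has no larger effect at a higher state. Adding new sinks has no smaller effect at a higher state.

(iii) Suppose that all capacities are infinite and the value is $\omega$. The capacities can be lowered, keeping the value, so that those of the sources sum to at most $\omega$. The same can then be done for the sinks.

*Proof:* Part (i) is immediate. For (ii), let $T,T'$ attain the minima for two states. Using $T\cup T'$ and $T\cap T'$ in (1), and comparing term by term, gives
$$\varphi(\mathcal A\cup\mathcal A',\mathcal B\cap\mathcal B')+\varphi(\mathcal A\cap\mathcal A',\mathcal B\cup\mathcal B')\le\varphi(\mathcal A,\mathcal B)+\varphi(\mathcal A',\mathcal B').$$
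All of (ii) follows from this inequality and $\varphi\ge0$.

For (iii), add the sources one at a time, and let the new capacity of each be its effect. These capacities sum to $\omega$. For any $T$, submodularity shows that $f(T)$ plus the sink penalties is at least the total capacity of the sources inside $T$. The other sources pay their capacities, so the value remains $\omega$. The argument for sinks is the same, starting from $\varphi(\mathcal A,\emptyset)\ge0$. □

### C. Layouts

Fix a node $r$ and a spanning tree $\tau$ rooted at $r$, and declare the edges at $r$ light. A *layout* has the following parameters:

- a layer $i\ge1$;
- powers of two $e,\ell,c$, each polynomially bounded;
- a scale $s$, which is either $\infty$ or a power of two with $s\le e$;
- a direction (up or down), a residue modulo 5, and an offset in $\{0,\ell\}$.

**Rails and blocks.** The *rails* are the heavy paths with exactly $i$ light edges above them. The root path of a rail node meets no other rail. Cut each rail, from the top, into *blocks* of $s$ nodes, the last possibly shorter. If $s=\infty$, each rail is one block. Each block whose index on its rail has the chosen residue becomes *active* independently with probability $1/2$. The *anchors* are $r$ and the nodes of the inactive blocks.

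**Ears.** A walk with both ends on one rail *spans* the rail nodes strictly between its ends. For finite $s$, an *ear* of a block $I$ is a walk such that:

- it has at most $e$ edges and no rail node in its interior;
- it spans a node of $I$, and its ends are at distance less than $2s$ on the rail;
- its lower end is below $I$ if the direction is down, and its upper end is above $I$ if the direction is up.

The parts of $I$ spanned by its ears are nested. For each active block with an ear, fix one that spans the largest part, and put that part into a set $Z$. If $s=\infty$, let $Z$ be the union of the active blocks. Only nodes of $Z$ will be used as sinks.

**Windows and bundles.** Cut each block into *windows*, at the positions congruent to the offset modulo $2\ell$. Let $\{r\}$ be one more window. Write $Z_J=Z\cap J$ and $Z(\mathcal Y)=\bigcup_{J\in\mathcal Y}Z_J$.

A *bundle* of a window $J$ is a pair $(A,\sigma)$. Its *gate* $\sigma$ is a possibly empty interval of $Z_J$. The set $A$ is connected, avoids $Z\setminus\sigma$, and contains an anchor within $\tau$-distance $c$ of the top node of $J$.

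**The bundle test.** Consider a state $(\mathcal A,X)$ with $X\subseteq Z$, and a capacity $\alpha$. *Applying* a bundle adds the source $(A,\alpha)$ and deletes $\sigma$ from $X$. For fixed $\sigma$, the effect is $\min\{\alpha,g(A)\}$ minus a constant, where
$$g(A)=\varphi(\mathcal A+(A,\infty),X\setminus\sigma)-\varphi(\mathcal A,X\setminus\sigma).$$
By Lemma 1, $g$ is monotone and submodular on $G-(Z\setminus\sigma)$.

To test $J$, run Fact 3 for every gate and every admissible anchor. Accept the best bundle found if its effect is at least $\alpha/\kappa$. Accepted bundles have at most $c'=O(c\log n\log\kappa)$ nodes. Moreover,
$$\text{if the test fails, every bundle of }J\text{ with }|A|\le c\text{ has effect at most }2\alpha/\kappa.\tag{2}$$

**Costs.** Build a tree $\Theta$ from $\tau$ by hanging a copy of each block, as a path, from the top node of that block. Attach each window as a leaf to the copy of its top node, and attach $\{r\}$ to $r$. We use two cost assignments, in which nonleaf nodes cost 1 unless stated otherwise.

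- In $\mathrm{cost}_A$, each window costs $c+c'$.
- In $\mathrm{cost}_B$, windows are free and the first node of each copy costs $1+4e$. If $s=\infty$, we instead set $\mathrm{cost}_B\equiv0$.

The cost of a set of windows is the cost of the union of their root paths.

### D. The Sweep Procedure

A sweep is given a cost assignment, numbers $w,\eta>0$, and a test. The test receives a window and the list $H$ of items accepted so far. It returns an item or fails.

For a node $v$ of $\Theta$, let $D_v=3m_v+4$, where $m_v$ is the largest number of light edges on a downward path from $v$. Let $\mathrm{cost}_v$ count only nodes in the subtree of $v$. The sweep starts at the root with $H$ empty.

**Algorithm 1** Sweep$(v,H)$, where $v=v_1,\dots,v_k$ is a heavy path

1. Let $Y$ be the empty list.
2. For $j=1,\dots,k$:
   - If $v_j$ is a window, test it with $H+Y$ and append any accepted item to $Y$.
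   - For each light child $u$ of $v_j$, append Sweep$(u,H+Y)$ to $Y$.
   - Let $Y_j=Y$.
3. Return the list among $\emptyset,Y_1,\dots,Y_k$ that maximizes $D_vw|Y|-(\eta/K')\,\mathrm{cost}_v(Y)$.

Each window is tested once. Only suffixes are discarded, so each returned item was tested against exactly the items that precede it.

### E. Approximation Algorithm

A *run* has a layout, numbers $\alpha,\beta,\eta$, source windows $\mathcal S$, and sink windows $\mathcal D$. In a *shared* run, both $\mathcal S$ and $\mathcal D$ consist of all windows, and $\alpha=\beta$. In a *split* run, $(\mathcal S,\mathcal D)$ is a uniformly random partition of the windows.

For each level $t=0,\dots,L$, the run keeps a list $\mathcal A_t$ of bundles and a list $\mathcal C_t$ of windows. All lists start empty. Bundles are also viewed as sources of capacity $\alpha$. Define:

- $\mathcal W_t$, the windows of $\mathcal D$ that occur in a list of level at most $t$, with $\mathcal W_{-1}=\emptyset$ and $\mathcal W_{L+1}=\mathcal D$;
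- $X_t$, the set $Z(\mathcal W_{t+1})$ minus the gates of $\mathcal A_t$;
- $\mathcal Y_t$, the sinks $(Z_J,\beta)$ for those $J\in\mathcal C_t$ that have no bundle in $\mathcal A_{\le t}=\mathcal A_0+\dots+\mathcal A_t$.

Let $P_t=(\mathcal A_t,X_t)$ and $Q_t=(\mathcal A_{\le t},\mathcal Y_t)$. The sinks of $\mathcal Y_t$ and $\mathcal Y_{t+1}$ lie inside $X_t$. Hence
$$P_t\preceq Q_t\quad\text{and}\quad P_t\preceq Q_{t+1}.\tag{3}$$

There are two kinds of move at level $t$.

- A **sink move** sweeps with $\mathrm{cost}_B$ and $w=\beta$. It accepts $J\in\mathcal D\setminus\mathcal W_t$ if adding $(Z_J,\beta)$ to $Q_t+H$ has effect at least $\beta/\kappa$. The result is appended to $\mathcal C_t$.
- A **source move** with parameter $u\in\{t,t+1\}$ sweeps with $w=\alpha$. It uses $\mathrm{cost}_A$ in a split run and $\mathrm{cost}_A+\mathrm{cost}_B$ in a shared run. It tests each $J\in\mathcal S\setminus\mathcal W_u$ for a bundle, at the state obtained by applying $H$ to $P_t$. The result is appended to $\mathcal A_t$.

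All other windows fail the test. The *mass* of a list is $\alpha|\mathcal A_t|$ or $\beta|\mathcal C_t|$. The run makes nonempty moves, in any order. It *overflows*, and stops, as soon as
$$\alpha|\mathcal A_t|>2^t\eta\quad\text{or}\quad\beta|\mathcal C_t|>2^{t+2}\eta$$
for some $t$. It *stalls* if, before that, every move returns the empty list.

**Algorithm 2** Approximation algorithm for the CSM problem

1. Sample $\tau$ by Fact 2. Build a layout for every $r$ and every choice of parameters.
2. For each layout, try every power of two $\hat\omega$ between $f_{\max}/n$ and $2nf_{\max}$, and set $\eta=10\hat\omega/\kappa$.
3. For all $\alpha,\beta\in\{2^j\hat\omega/n:0\le j\le L\}$, perform a split run. If $\alpha=\beta$, also perform a shared run.
4. Convert each overflowing run into a solution by Lemma 4. Return the best of these solutions and the singletons.

## IV. ANALYSIS OF THE APPROXIMATION ALGORITHM

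*Proof roadmap:* Lemma 2 shows that some layout retains a polylogarithmic fraction of $OPT$. Lemma 3 analyzes one sweep. Lemma 4 shows that every overflow gives a good solution. Lemma 5 bounds the value that a stalled run can have missed. Theorem 1 combines them.

### A. The Existence of a Good Layout

A *plan* in a layout consists of:

- window sets $O_A,O_B$ with $\mathrm{cost}_A(O_A)+\mathrm{cost}_B(O_B)\le K'$;
- a bundle $(A_J,\sigma_J)$ with $|A_J|\le c$ for each $J\in O_A$;
- a set $B_J\subseteq Z_J$ for each $J\in O_B$, disjoint from $\sigma_J$ if $J\in O_A$.

Its sources are the sets $A_J$, and its sinks are the sets $B_J$. Deleting sources or sinks leaves a plan.

*Lemma 2:* With probability at least $1/16$, some layout has a plan whose value, with infinite capacities, is $\Omega(OPT/\log^5n)$.

*Proof:* Take $r\in S^*$ and a spanning tree $T^*$ of $G[S^*]$. Let the *length* of an edge be the $\tau$-distance between its ends. With probability at least $1/2$, the length of $T^*$ is less than $K_1=O(K\log n\log\log n)$. Assume this. The union $U$ of the root paths of $S^*$ in $\tau$ then has at most $K_1$ nodes.

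The state with source $S^*$ and sinks $V\setminus S^*$ has value $OPT$. We repeatedly partition the sinks or the sources and keep the best class. By subadditivity, this loses at most a factor equal to the number of classes.

*Step 1: the sinks.* Keep the sinks of one layer $i$. Walk around $T^*$ from $r$, using every edge twice. Cut this walk at each visit to $r$ or to a rail node, and call the parts *links*. Their total length is at most $2K_1$.

A sink spanned by no link has scale $\infty$. For any other sink $v$, choose a link $\lambda(v)$ that spans $v$ and whose ends are closest on the rail. The scale of $v$ is the power of two $s$ for which this distance lies in $[s,2s)$. Keep one scale $s$, and one residue of the block index.

For finite $s$, the link $\lambda(v)$ has an end outside the block of $v$. Keep one direction, and one $e$ such that $\lambda(v)$ has length in $(e/2,e]$. Then $s\le e$, and $\lambda(v)$ is an ear. Let $B$ be the set of remaining sinks. For finite $s$ we have $B\subseteq U$. Also, each $\lambda(v)$ spans nodes of at most three blocks, so at most $12K_1/e$ blocks meet $B$.

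*Step 2: the sources.* Within each block, group together the link ends that are not separated by a node of $B$. A *segment* is the smallest interval containing such a group. Let $\{r\}$ also be a segment. Segments are disjoint subsets of $U\setminus B$.

For a segment $\gamma$, let $C_\gamma$ consist of $\gamma$ and the interiors of the links that start in $\gamma$. These sets are connected, avoid $B$, and cover $S^*$. Using them as the sources does not decrease the value.

By the definition of scale, a link with both ends in one block spans no node of $B$. Its ends therefore lie in one segment. Consequently, for $\gamma\ne\{r\}$, the first link that ends in $\gamma$ starts at a node $u_\gamma$ outside the block of $\gamma$.

Let $c_\gamma$ be $4|\gamma|$ plus the total length of the links with an end in $\gamma$. Then $\sum_\gamma c_\gamma\le8K_1$. Keep one class with $|\gamma|\in(\ell/2,\ell]$ and $c_\gamma\in(c/2,c]$. At most $16K_1/c$ segments remain.

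Each remaining segment lies inside a window for one of the two offsets, and a window contains at most three of them. Losing a factor of six, we may assume that they lie in distinct windows. We have made five choices with $O(\log n)$ classes each, namely $i,s,e,\ell,c$. The value is now $\omega_0=\Omega(OPT/\log^5n)$.

*Step 3: activation.* Lower the source capacities by Lemma 1(iii). Keep only the sinks in active blocks. They lie in $Z$, and by subadditivity and symmetry the expected value is at least $\omega_0/2$.

Delete $C_\gamma$ if both $\gamma$ and $u_\gamma$ lie in active blocks. The expected capacity deleted is at most $\omega_0/4$. The remaining value is at most $\omega_0$ and has expectation at least $\omega_0/4$. So it is at least $\omega_0/8$ with probability at least $1/8$. Restore the infinite capacities.

If $\gamma$ is not in an active block, then $(C_\gamma,\emptyset)$ is a bundle with an anchor in $\gamma$. Otherwise, add the link from $u_\gamma$ to $C_\gamma$, and use the gate $\gamma\cap Z$ and the anchor $u_\gamma$. In both cases, the size and the anchor distance are at most $c_\gamma\le c$.

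Finally, group the sinks by window. The counts above give $\mathrm{cost}_A(O_A)\le2K_1+16K_1(c+c')/c$ and $\mathrm{cost}_B(O_B)\le50K_1$. Their sum is at most $K'$. □

### B. Analysis of a Sweep

Let $O$ be a set of windows. Suppose that $R(H,\mathcal X)$ is defined for every list $H$ that can arise in the sweep and every $\mathcal X\subseteq O$ that avoids the windows of $H$. Call $R$ a *residual* if $R(H,\emptyset)=0$ and:

- **(a)** $R(H,\mathcal X\cup\mathcal X')\le R(H,\mathcal X)+R(H,\mathcal X')$ for disjoint $\mathcal X,\mathcal X'$;
- **(b)** appending one item to $H$ decreases $R$ by at most $3w$;
- **(c)** $R(H,\{J\})\le w$, and $R(H,\{J\})\le2w/\kappa$ if the test of $J$ fails with $H$.

*Lemma 3:* The list $Y$ returned by a sweep costs $O(LK'w|Y|/\eta)$. If $Y$ is empty, $w|O|\le\kappa\eta/2$ and $\mathrm{cost}(O)\le K'$, then every residual satisfies $R(\emptyset,O)\le2\eta$.

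*Proof:* The empty list is a candidate and $D_v=O(L)$. This gives the first claim.

Let $\mu=\eta/K'$, and let $O_v$ be the part of $O$ in the subtree of $v$. We show by induction that the output $Y$ of Sweep$(v,H)$ satisfies
$$D_vw|Y|-\mu\,\mathrm{cost}_v(Y)\ge R(H,O_v)-\frac{2w}{\kappa}|O_v|-\mu\,\mathrm{cost}_v(O_v).\tag{4}$$
This is clear if $O_v=\emptyset$. Otherwise, let $v_j$ be the last node of the heavy path that lies on a root path of $O_v$.

Number the tests and recursive calls that produce $Y_j$. Let step $a$ start with the list $H_a$, cover the part $O_a$ of $O$, and return $Y^a$. Using (a) and (b) alternately gives
$$R(H,O_v)\le\sum_aR(H_a,O_a)+3w|Y_j|.$$
A recursive call satisfies (4) with a coefficient of at most $D_v-3$. A test satisfies $w|Y^a|\ge R(H_a,O_a)-2w|O_a|/\kappa$, by (c).

Add these inequalities, and subtract $\mu$ times the cost of $v_1,\dots,v_j$ from both sides. This proves (4) for $Y_j$, and hence for the output. At the root, (4) gives the second claim. □

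### C. An Overflow Gives a Good Solution

*Lemma 4:* An overflowing run yields a connected set $S$ with $|S|\le K$ and $f(S)=\Omega(\eta K/(\kappa LK'))$.

*Proof:* Let the overflowing list have level $t$ and mass $M>2^t\eta$.

*Value.* Suppose the list is $\mathcal A_t$. Each bundle raised $\varphi(P_t)$ by at least $\alpha/\kappa$, and every other change only enlarged $X_t$. Thus $\varphi(P_t)\ge M/\kappa$.

Suppose the list is $\mathcal C_t$. At least half of its windows contribute to $\mathcal Y_t$. Indeed, all of them do in a split run, and in a shared run $\beta|\mathcal A_{\le t}|\le2^{t+1}\eta<M/2$. Add these sinks to $(\mathcal A_{\le t},\emptyset)$ in their order of acceptance. Each is added at a state at least as high as the one at which it was accepted. Lemma 1(ii) gives $\varphi(Q_t)\ge M/(2\kappa)$.

*Connection.* We build a connected set $T$ that contains the sources and avoids the sinks of this state. Let $\mathcal Y$ be $\mathcal W_{t+1}$ in the first case, and the set of windows of $\mathcal Y_t$ in the second.

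Start with the root paths of the anchors of the bundles. If $s=\infty$, these paths avoid $Z$. For finite $s$, consider each block $I$ that meets $Z(\mathcal Y)$. Add its fixed ear and the root path of the lower end of that ear. After all these additions, delete $Z\cap I$ for each such block.

The ends of an ear lie within two blocks of its block, and active blocks are at least five apart. So each deleted interval is bypassed by its ear, and the set stays connected. No anchor is deleted. Now add the bundles, which meet $Z$ only in their gates. The result $T$ satisfies $f(T)\ge M/(2\kappa)$.

*Size.* Beyond the root paths of the top nodes of the windows, each bundle needs at most $c+c'$ nodes and each ear at most $e+3s\le4e$ nodes. For $t<L$, all of this was charged to sweeps of levels at most $t+1$. The lists of those levels have total mass $O(M)$. Lemma 3 gives $|T|=O(LK'M/\eta)$. For $t=L$, the same bound follows from $n\le2^L<M/\eta$.

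Finally, cut a walk around a spanning tree of $G[T]$ into at most $\lceil2|T|/K\rceil$ parts, each with at most $K$ nodes. By subadditivity, the best part has the stated value. □

### D. A Stalled Run Misses Little

*Lemma 5:* Suppose that a run stalls. Consider a plan with source capacities $\alpha$ and sink capacities $\beta$ such that:

- $O_A\subseteq\mathcal S$ and $O_A\cap\mathcal D\subseteq O_B$;
- $\alpha|O_A|\le\kappa\eta/2$ and $\beta|O_B|\le\kappa\eta/2$;
- $O_B\subseteq\mathcal W_k\setminus\mathcal W_{k-1}$ for some $0\le k\le L+1$.

Then its value is at most $(4L+17)\eta$.

*Proof:* Let $\mathcal A^*$ and $\mathcal B^*$ be the sources and sinks of the plan. First assume $k\ge1$. We derive three bounds from the stalled moves.

*Sink moves with $t\le k-1$.* Let $R(H,\mathcal X)$ be the effect of adding the sinks $(Z_J,\beta)$, $J\in\mathcal X$, to $Q_t+H$. Since $O_B$ avoids $\mathcal W_t$, Lemma 1 shows that $R$ is a residual for $O_B$. By Lemma 3 and Lemma 1(i),
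$$\text{adding to }Q_t\text{ one sink of capacity }\beta\text{ inside each }Z_J,\ J\in O_B,\text{ has effect at most }2\eta.\tag{5}$$

*Source moves with $t\le k-2$ and $u=t+1$.* All tested windows lie outside $\mathcal W_{t+1}$, so no gate meets $X_t$. They include all of $O_A$. The effect of adding the plan's sources in $\mathcal X$ to $P_t+H$ is therefore a residual, by Lemma 1 and (2). Hence
$$\varphi(P_t+\mathcal A^*)-\varphi(P_t)\le2\eta.\tag{6}$$

*The source move with $t=u=k-1$.* Let $\mathcal G^*$ consist of the sinks $(\sigma_J,\beta)$ for $J\in O_A\cap\mathcal D$. This list is empty in a split run. Let $\Sigma_H$ be the state
$$(\mathcal A_t+H,\ \mathcal Y_t+\mathcal B^*+\mathcal G^*)$$
with the sinks of $\mathcal B^*+\mathcal G^*$ in the windows of $H$ deleted. Let $R(H,\mathcal X)$ be the effect at $\Sigma_H$ of adding the plan's sources in $\mathcal X$ and deleting their sinks in $\mathcal G^*$.

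Property (a) follows from Lemma 1(ii). One more item of $H$ adds a source of capacity $\alpha$. In a shared run, it also deletes at most two sinks of capacity $\beta=\alpha$. This gives (b).

For (c), clearly $R(H,\{J\})\le\alpha$. The test takes place at $(\mathcal A_t+H,X)$, where $X$ is $X_t$ minus the gates of $H$. Every sink of $\Sigma_H$ lies inside $X$, because $H$ avoids $\mathcal W_t$ and $O_B\subseteq\mathcal W_{t+1}\setminus\mathcal W_t$. So $\Sigma_H$ is higher than the tested state. If $J\notin\mathcal D$, then (c) follows from Lemma 1(ii) and (2).

If $J\in\mathcal D$, let $\Sigma'$ be $\Sigma_H$ without $(\sigma_J,\beta)$. Then
$$\varphi(\Sigma_H)=\min\{\varphi(\Sigma')+\beta,\ \varphi(\Sigma'+\sigma_J)\},$$
where the nodes of $\sigma_J$ are added as infinite sinks. If the first term is the minimum, then $R(H,\{J\})\le\alpha-\beta=0$. Otherwise, $R(H,\{J\})$ is the effect of applying $(A_J,\sigma_J)$ at $\Sigma'+\sigma_J$. All sinks of $\Sigma'$ lie inside $X\setminus\sigma_J$. By Lemma 1(ii), this effect is at most the effect at the tested state, and (2) gives (c).

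Lemma 3 now yields
$$\varphi(\mathcal A_t+\mathcal A^*,\mathcal Y_t+\mathcal B^*)-\varphi(\mathcal A_t,\mathcal Y_t+\mathcal B^*+\mathcal G^*)\le2\eta\qquad(t=k-1).\tag{7}$$

*Combining the levels.* For a state $\Sigma$, define
$$p(\Sigma)=\varphi(\Sigma+\mathcal A^*+\mathcal B^*)-\varphi(\Sigma+\mathcal B^*),$$
$$q(\Sigma)=\varphi(\Sigma+\mathcal A^*+\mathcal B^*)-\varphi(\Sigma+\mathcal A^*).$$
By Lemma 1(ii), $p$ is nonincreasing and $q$ is nondecreasing along $\preceq$. Also, $p-q$ is at most the effect of adding $\mathcal A^*$ alone, and $q-p$ is at most the effect of adding $\mathcal B^*$ alone. For $t\le k-2$, relations (3), (6) and (5) thus give
$$p(Q_t)\le p(P_t)\le q(P_t)+2\eta\le q(Q_{t+1})+2\eta\le p(Q_{t+1})+4\eta.\tag{8}$$

Let $t=k-1$. Adding $\mathcal G^*$ to $(\mathcal A_t,\mathcal Y_t+\mathcal B^*)$ has no larger effect than adding it to the higher state $Q_t$. By (5), this effect is at most $2\eta$. Together with (7), we get $p(Q_t)\le p(\mathcal A_t,\mathcal Y_t)\le4\eta$. Hence $p(Q_0)\le4k\eta$ by (8).

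Since $\varphi(Q_0)\le\alpha|\mathcal A_0|\le\eta$, another use of (5) gives
$$\varphi(\mathcal A^*,\mathcal B^*)\le\varphi(Q_0+\mathcal B^*)+p(Q_0)\le(4k+3)\eta\le(4L+7)\eta.$$

It remains to treat $k=0$. Delete all sources and sinks in windows of $\mathcal W_0$. The quotas of level 0 bound their total capacity by $10\eta$. The remaining plan has $O_B=\emptyset$, so the case $k=1$ applies to it. The original value is therefore at most $17\eta$. □

### E. Analysis of the Approximation Ratio

*Theorem 1:* Let $f$ be nonnegative and submodular with $f(\emptyset)=0$. Algorithm 2 runs in polynomial time and returns a connected set $S$ with $|S|\le K$. With probability at least $1/64$,
$$f(S)=\Omega(OPT/\log^{21}n).$$
Independent repetitions make the failure probability exponentially small.

*Proof:* Take the plan of Lemma 2, with value $\omega$, and the guess with $\omega\le\hat\omega\le2\omega$. Lower its capacities by Lemma 1(iii). In each window $J$ of the plan, raise the capacities to a common value $w_J$, the least possible one of the form $2^j\hat\omega/n$ with $j\ge0$. Then
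$$\sum_Jw_J\le4\omega+\hat\omega\le5\hat\omega=\kappa\eta/2.$$

We show that some run with this layout and guess overflows with probability at least $1/4$. Suppose that all shared runs stall.

Label $J\in O_B$ by $(w_J,k)$, where $J\in\mathcal W_k\setminus\mathcal W_{k-1}$ in the shared run with $\alpha=w_J$. Label $J\in O_A\setminus O_B$ by $(w_J,*)$. There are at most $(L+3)^2$ labels. By subadditivity, the sources of one label and the possibly empty set of sinks of one label $(w,k)$ have value at least
$$\omega'=\frac{\hat\omega}{2(L+3)^4}=4(L+3)(4L+17)\eta.$$
By Lemma 5, the two labels differ. So these sources and sinks lie in disjoint sets of windows.

Consider the split run with their two capacities. Keep the sources in $\mathcal S$ and the sinks in $\mathcal D$. These two random choices are independent. By subadditivity and symmetry, the value kept is at least $\omega'/4$ with probability at least $1/4$.

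In that event the run cannot stall. Otherwise, we could divide the sinks among the $L+2$ sets $\mathcal W_k\setminus\mathcal W_{k-1}$, and Lemma 5 would bound the value by $(L+2)(4L+17)\eta<\omega'/4$.

Since $\kappa=O(\log^6n)$, Lemma 4 gives
$$f(S)=\Omega\Big(\frac{\omega K}{\kappa^2LK'}\Big)=\Omega\Big(\frac{OPT}{\log^{20}n\,(\log\log n)^2}\Big).$$

There are polynomially many runs. Each makes $O(n^2)$ nonempty moves, since $\alpha,\beta\ge\hat\omega/n$ and the quotas sum to $O(n\hat\omega)$. Each sweep takes polynomial time. □

## V. AN IMPROVED RATIO WITHOUT A BUDGET

Let $K=n$, and guess $r\in S^*$. We now work with the deleted nodes. The function $g(D)=f(V\setminus D)$ on subsets of $V\setminus\{r\}$ is nonnegative and submodular. Let $\mathrm{cl}(X)$ be the set of nodes outside the component of $r$ in $G-X$. A set $D$ is *closed* if $D=\mathrm{cl}(D)$. We seek a closed set that maximizes $g$.

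### A. Chains and Pieces

The *top* of a biconnected component is its node nearest to $r$. Each $v\ne r$ is a non-top node of exactly one such component, its *home*.

Write $u\equiv v$ if $u$ and $v$ have the same home, and every cycle in it through its top contains both or neither. The equivalence classes are *chains*. For $u\equiv v$, possibly equal, $\mathrm{cl}(\{u,v\})$ is a *piece* of their chain. A *selection* is a family of disjoint pieces from distinct chains.

*Lemma 6:*

(i) Pieces are connected. If pieces of different chains intersect, one of them contains every piece of the other chain.

(ii) Every closed set is the union of a selection. For any weights on the pieces, a maximum-weight selection can be found in polynomial time.

(iii) In a selection of $m\ge40$ pieces, one can find at least $m/40$ pieces, each joined to $r$ by a path that avoids the others found.

*Proof:* Let $P=\mathrm{cl}(\{u,v\})$, and let $t$ be the top of its home. A cycle of the home that passes through $t$ and meets $P$ contains $u$ and $v$. It meets $P$ exactly in the $u$–$v$ arc that avoids $t$. Indeed, a path avoiding $u,v$ from the interior of this arc to the rest of the cycle would give a cycle through $t$ with only one of $u,v$. It follows that $P$ is connected.

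(i) Let $P$ contain a node $y$ of another chain $C'$. If $C'$ has a different home, then $P$ contains the top of that home, since otherwise that home avoids $u,v$ and is joined to $r$. Hence $C'\subseteq P$.

If the home is the same, then $y\not\equiv u$ gives a cycle through $t$ and $u$ that misses $y$. Suppose $y'\in C'\setminus P$. Take a cycle through $t,y,y'$, and replace its arc in $P$ by the arc of the former cycle. The new cycle contains $y'$ but not $y$, a contradiction. So in both cases $\mathrm{cl}(C')\subseteq P$.

A piece that meets $P$ is connected, so it contains $u$ or $v$, or else lies inside $P$. This proves (i).

(ii) For each chain that meets a closed set $D$, take the piece defined by its first and last nodes in $D$ along a cycle through the top. For a one-node chain, take its only piece. These pieces lie in $D$ and cover it. By (i), the maximal ones form a selection.

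The sets $\mathrm{cl}(C)$ are pieces and form a laminar family. They are distinct, because $u,v$ are the only nodes of $P$ with neighbors outside $P$. A piece of $C$ contains or avoids each smaller member of this family. A dynamic program now chooses at most one piece of $C$, and recurses into the children that the piece avoids.

(iii) Contract the selected pieces. None of them becomes a cut node. Form a graph $\Gamma$ on the pieces and $r$, joining two of them if some path between them avoids all the others. By Fact 5, it suffices to exclude a path $x_1x_2x_3x_4$ of degree-two pieces in $\Gamma$. Indeed, after attaching two new leaves to $r$, Fact 5 gives a tree with at least $m/20$ leaves; take the leaves that are pieces. For $m\ge80$ there are at least $m/40$ of them. For $40\le m<80$, two suffice, and they exist because $\Gamma$ is not a path or a cycle.

Suppose such a path exists. Delete the pieces and $r$. Each remaining component adjacent to $x_2$ is adjacent to exactly one of $x_1,x_3$, and to no other node of $\Gamma$.

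Let $t$ be the top of the home of $x_2$. It lies in no selected piece, and it lies on every path from $x_2$ to $r$. Some such path avoids $x_1$ and some avoids $x_3$. So $t$ lies in none of the components adjacent to $x_2$. In particular, the home of $x_2$ is not a bridge.

Hence every cycle through $t$ and $x_2$ meets $x_1$ or $x_3$ on each side of $x_2$. A selected piece that meets this cycle has the same home, as otherwise it would contain $t$. It therefore meets the cycle in one arc, so the cycle meets both $x_1$ and $x_3$. By symmetry, every cycle through $t$ and $x_3$ meets $x_2$. Thus $x_2$ and $x_3$ belong to the same chain, a contradiction. □

### B. Choosing a Selection

Start with an empty selection, and let $H$ denote its union. Repeat the following $\lfloor n/4\rfloor$ times.

1. Give each piece $P$ of a chain not used so far the weight $g(H\cup P)-g(H)$.
2. Compute a maximum-weight selection of pieces with positive weight.
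3. Pick each of its pieces with probability $1/n$, and nothing with the remaining probability. Insert the picked piece, and remove the pieces that it contains.

By Lemma 6(i), we always have a selection.

Each node enters $H$, and each chain is used, with probability at most $1/4$. Write $V\setminus S^*$ as the union of a selection, and let $O'$ be the union of its pieces from unused chains. Fact 4 gives $\mathbb E\,g(H\cup O')\ge OPT/2$. By submodularity, each round gains at least $(OPT/2-\mathbb E\,g(H))/n$ in expectation. So finally $\mathbb E\,g(H)=\Omega(OPT)$.

Now scan the pieces. Keep a piece $x$ if its marginal value $w(x)$ over the pieces already kept is positive. By submodularity, the kept family $\mathcal X$ satisfies
$$g(\emptyset)+w(\mathcal X)\ge g(H),\qquad g\big({\textstyle\bigcup}\mathcal Y\big)\ge w(\mathcal Y)\ \text{ for all }\mathcal Y\subseteq\mathcal X.\tag{9}$$
The whole node set and the complement of the heaviest piece are two candidate solutions.

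### C. Deleting Pieces at Random

Fix $\mathcal X$ and contract its pieces. Let $\Lambda=8000$. Sort the pieces by decreasing weight and form groups of sizes $\Lambda,\Lambda^2,\dots,\Lambda^d$, leaving fewer than $\Lambda^{d+1}$ pieces. If $d=0$, the two candidates suffice.

By Lemma 6(iii), choose a subset $F_j$ of group $j$ with $|F_j|\ge\Lambda^j/40$. Let $H_j=\{r\}\cup F_1\cup\dots\cup F_{j-1}$, so that $|H_j|\le|F_j|/100$. Each $x\in F_j$ has a path to some $h(x)\in H_j$ whose interior avoids $H_j\cup F_j$.

Let $\ell=\lceil\sqrt d\,\rceil$ and $\theta=1/(400\ell)$. Divide the groups into at most $\ell$ *epochs*, each of at most $\ell$ consecutive groups. Start with $D=\emptyset$ and process the nodes of $F_1,F_2,\dots$ in order.

For $x\notin D$, let $B_x=\mathrm{cl}(D\cup\{x\})\setminus D$. The node $x$ is *offered* if:

- $B_x$ contains no previously processed node, and
- $x$ lies in no set $B_{x'}$ with $x'$ offered earlier in this epoch.

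If $x$ is offered and $g(D\cup B_x)>g(D)$, then with probability $\theta$ we *strike* $x$, adding $B_x$ to $D$. Nodes outside $D$ are *alive*. The alive nodes at the end form the third candidate solution.

A processed node that is alive stays alive. The offered sets of one epoch are disjoint. Indeed, an earlier unstruck set $B_{x'}$ is connected, alive, and avoids $x$, so if it met $B_x$ then $x'\in B_x$.

*Lemma 7:*

(i) For every node $y$ and every $j$, the probability that $y\in B_x\setminus\{x\}$ for some offered $x\in F_j$ is at most $4\theta$.

(ii) At least half of the nodes of each $F_j$ are offered with probability at least $3/4$.

*Proof:* (i) In this event, every path from $y$ to $H_j$ that avoids $x$ contains a struck node. This is impossible for $y\in H_j$. For $y\in F_j$, it means that $h(y)$ is struck.

Otherwise, consider the component of $y$ after deleting $H_j\cup F_j$. If it has a neighbor in $H_j$, fix one; that neighbor is struck. If not, it has two neighbors $x_1,x_2\in F_j$, since no piece is a cut node. Then one of $x_1,x_2,h(x_1),h(x_2)$ is struck. Each fixed node is struck with probability at most $\theta$.

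(ii) By (i), a node lies in another node's struck set with probability at most $4\theta^2d$. It lies in another node's offered set of a given epoch with probability at most $4\theta\ell$. It remains to count the $x\in F_j$ for which $B_x$ contains a processed node.

Call $x\in F_j$ *bad* if $h(x)$ is struck, and *good* otherwise. Consider the alive graph after $F_j$ is processed. Call its nodes that are bad or lie in $H_j$ *terminals*. A good node $x$ of the kind being counted separates a processed node $z$ from $r$. It therefore separates a terminal, either $z$ or $h(z)$, from $r$.

The terminals can be connected using at most two good nodes per terminal. To see this, remove the good nodes. Then repeatedly join two components that contain terminals, by a path that restores as few good nodes as possible. Every alive good node is adjacent to such a component, so a best path restores at most two.

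The expected number of bad nodes is at most $\theta|F_j|$. Hence the expected number of nodes of $F_j$ that are not offered is at most
$$(4\theta^2d+4\theta\ell+3\theta)|F_j|+2|H_j|\le|F_j|/8.$$
Markov's inequality gives (ii). □

*Theorem 2:* For $K=n$ and every nonnegative submodular $f$, a randomized polynomial-time algorithm finds a connected set of expected value $\Omega(OPT/\sqrt{\log n})$.

*Proof:* For an offered node $x$, let $m_x$ be the positive part of $g(D\cup B_x)-g(D)$ at its turn. For other nodes let $m_x=0$. Let $W$ be the expected final value of $g(D)$. The value $g(D)$ never decreases, and $W\ge\theta\sum_x\mathbb E\,m_x$.

For an epoch $a$, let $A_a$ be its nodes that are offered with probability at least $3/4$. Let $D_a$ be the set $D$ at the end of the epoch. Let $U_a$ be the union of the offered sets $B_x$ with $x\in A_a$.

By Lemma 7(i), a node outside $A_a$ lies in $U_a\cup D_a$ with probability at most $4\theta\ell+\theta+4\theta^2d<1/4$. The offered sets of the epoch are disjoint. So submodularity, Fact 4 and (9) give
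$$\sum_{x\in A_a}\mathbb E\,m_x\ge\mathbb E\,[g(U_a\cup D_a)-g(D_a)]\ge w(A_a)/2-W.$$
Summing over the epochs yields $(1+\theta\ell)W\ge\frac\theta2\sum_aw(A_a)$.

Let $\mu_j$ be the least weight in group $j$. Lemma 7(ii) gives $\sum_aw(A_a)\ge\sum_j\mu_j\Lambda^j/80$. The sorting gives $w(\mathcal X)\le\Lambda\max_xw(x)+\sum_j\mu_j\Lambda^{j+1}$.

By (9), the best of the three candidates has expected value $\Omega(\theta\,g(H))$. Since $d=O(\log n)$ and $\mathbb E\,g(H)=\Omega(OPT)$, the theorem follows. □

## VI. NETWORKS WITH A PRESCRIBED GATEWAY

The algorithm of Section V works for any prescribed root. The last step of Lemma 4, however, may discard the root. The next result shows that this reflects a real difference in difficulty.

*Theorem 3:* Consider the CSM problem with the added constraint $r\in S$, restricted to 3-hop independent functions. A $\rho$-approximation for it on graphs with $5N+1$ nodes gives a $\rho/6$-approximation for Densest $k$-Subgraph on $N$ nodes.

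*Proof:* Let $F$ be a graph on $\{1,\dots,N\}$, and let $k\ge2$. Create nodes $r=z_0,z_1,\dots,z_N$. Join $z_{j-1}$ to $z_j$ by two paths, one with a single interior node $b_j$ and one with two interior nodes. Attach leaves $a_1,\dots,a_N$ to $z_N$. Put $K=2N+1+2k$ and $P_{ij}=\{a_i,b_j,z_0,\dots,z_N\}$. Define
$$f(S)=\sum_{(i,j):\ ij\in E(F)}\big(\mathbf 1[a_i\in S]-\mathbf 1[P_{ij}\subseteq S]\big).$$
This function is nonnegative and submodular. It is 3-hop independent, because no $P_{ij}$ splits into two nonempty parts at least three hops apart.

Let $S\ni r$ be feasible with $f(S)>0$. Put $I=\{i:a_i\in S\}$ and $J=\{j:b_j\notin S\}$. The set $S$ contains every $z_j$, and each missing $b_j$ costs one extra node. So $|I|+|J|\le2k$, and $f(S)$ counts the adjacent pairs in $I\times J$.

Taking $I=J$ to be a densest $k$-set gives twice its number of edges. Conversely, $I\cup J$ spans at least $f(S)/2$ edges. Deleting nodes of minimum degree until at most $k$ remain keeps at least a sixth of them. □

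Under the exponential time hypothesis, Densest $k$-Subgraph has no deterministic polynomial-time polylogarithmic approximation [15]. The same therefore holds for the gateway problem.

## VII. RELATED WORK

For monotone hop-independent functions, guarantees depending only on $h$ were obtained by Khuller *et al.* [2] for $h=3$, by Xu *et al.* [1], and by Wang *et al.* [16]. For general monotone functions, Kuo *et al.* [3] obtained $\Omega(1/\sqrt K)$, and Cervenjak *et al.* [17] gave a radius-sensitive bound. The result of Belgi and Nutov [4] gives a logarithmic ratio, and we use it as a subroutine.

For non-monotone functions without a budget, Hajiaghayi *et al.* [5] gave a constant ratio on graphs of logarithmic node connectivity, and polylogarithmic ratios for connected maximum cut. Gandhi *et al.* [6] obtained $\Omega(1/\log n)$ for weighted cuts, which are a special case of Theorem 2. For unweighted cuts, Schieber and Vahidi [7] obtained the better ratio $\Omega(1/\log\log n)$.

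### A. Technical Novelties

Several ingredients have earlier sources.

- The function $\varphi$ is a minimum-cut function in the spirit of linking systems [18].
- Low-stretch trees with bypass edges were used for two-edge-connectivity in [19].
- The sweep is a one-pass form of the greedy tree algorithms of [20], [21].
- Density problems are known to become easier when the size is only bounded from below [22].
- Section V uses random greedy selection [23], subsampled greedy steps [24], the series components of [25], and the leaf-counting approach of [5], [6].

The main new ingredient is the family of interleaved levels behind (8), which lets one-sided greedy moves capture value that needs both inclusions and detours. The others are the reduction of an arbitrary connected set to bundles and ears, and the deletion process of Section V-C.

## VIII. CONCLUSION

We showed that every nonnegative submodular function with $f(\emptyset)=0$ can be maximized over connected sets of at most $K$ nodes within a polylogarithmic factor, provided that no node is prescribed. Without a budget, the factor is $O(\sqrt{\log n})$. The algorithms are not designed for practical use, and we prove no matching lower bounds. It remains open whether the budgeted problem admits the logarithmic ratio known for monotone functions.
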